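# Incremental Inference of Linear Grammars from Live-Complete Samples in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The *IID* algorithm of Parekh, Nichitiu and Honavar identifies a regular language from labeled examples and membership queries once the prefixes it has collected reach every live state of the canonical DFA. We show that the DFA in this statement can be replaced by any deterministic linear grammar for the target, in which each nonterminal may read from either end of the string. This covers non-regular targets, and for regular targets it can require exponentially fewer examples. The same learner identifies every unambiguous linear language in the limit. It runs in polynomial time, agrees with all examples seen, and uses neither equivalence queries nor a bound on the size of the target. We also prove that live-completeness alone is insufficient for unambiguous grammars, even regular ones.

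**Keywords:** grammar inference, linear grammars, live-complete sets, membership queries, incremental algorithms.

## 1 Introduction

Exact grammar inference needs help. Finding a smallest DFA that fits a labeled sample is NP-hard [Gold, 1978], and a learner with membership queries alone may need exponentially many [Angluin, 1981]. Angluin showed that polynomially many queries suffice when the learner also holds a *live-complete* set, one that contains a string leading to each live state. The *IID* algorithm [Parekh et al., 1997] carries this guarantee over to a stream of examples. The guarantee asks only that the examples visit every part of the target. They need not refute any of the learner's conjectures.

However, the guarantee is tied to reading strings from left to right. It says nothing about $\{a^ib^i\}$ or the palindromes. For the regular language of palindromes of length $2n$ it requires $2^n$ examples.

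We present an incremental algorithm, *LID*, for which it is enough that the examples visit the live nonterminals of some deterministic linear grammar for the target. The learner is not told the grammar, the derivations of the examples, or the end from which a nonterminal reads. One example then suffices for $\{a^ib^i\}$, and two suffice for the palindromes of length $2n$. The result follows from an algebraic condition on the sample, which every unambiguous linear language eventually meets. The convergence theorem of *IID* is the case in which every nonterminal reads from the left.

## 2 Preliminaries

Let $\Sigma$ be a finite nonempty alphabet, $\lambda$ the empty string, and $\mathbb F$ the field with two elements. We identify a language with its characteristic function $g:\Sigma^*\to\mathbb F$. Languages then form a vector space in which addition is symmetric difference. The target is denoted by $L$.

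A *context* is a pair $\pi=(x,y)$ of strings. The *contexts of* a string $w$ are the pairs $(x,y)$ with $w=xzy$ for some $z$. The *residual* $g[\pi]$ is the language $w\mapsto g(xwy)$.

Each letter $a$ has a *left move* $\partial_a$ and a *right move* $\rho_a$. Moves act on strings and contexts by
$$\partial_a\cdot w=aw,\qquad \rho_a\cdot w=wa,\qquad \partial_a(x,y)=(xa,y),\qquad \rho_a(x,y)=(x,ay).$$
A move $\mu$ acts on languages by $(\mu g)(w)=g(\mu\cdot w)$, and we call $\mu g$ a left or right *derivative* of $g$. Note that $g[\mu\pi]=\mu(g[\pi])$.

**Linear grammars.** Each nonterminal of our grammars is either *left*, with productions $A\to aB$, or *right*, with productions $A\to Ba$. Either kind may also have the production $A\to\lambda$. If several start symbols are allowed, every unambiguous linear grammar can be put in this form without creating ambiguity: remove unit productions, break up long ones, and split each nonterminal into a left and a right part.

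A grammar is *deterministic* if it has one start symbol and at most one production for each nonterminal and letter. A DFA is a deterministic grammar whose nonterminals are all left.

A nonterminal is *live* if it occurs in the derivation of some string of the language. A set $P$ of contexts is *live-complete* for a grammar if, for each live $A$, a start symbol derives $xAy$ for some $(x,y)\in P$. For a DFA this is Angluin's notion, with a prefix $x$ written as $(x,\lambda)$.

**Parity grammars.** Our hypotheses count derivations modulo 2, as in [Bakinova et al., 2022]. A *parity grammar* consists of a finite-dimensional space $U=U_\ell\oplus U_r$ over $\mathbb F$, linear maps $\partial_a:U_\ell\to U$ and $\rho_a:U_r\to U$, a linear form $\varepsilon$, and a start vector $s$. Each $u\in U$ defines a language $[\![u]\!]$, linear in $u$, by induction on length:
$$[\![u]\!](\lambda)=\varepsilon(u),\qquad [\![u]\!](aw)=[\![\partial_au]\!](w)\ \ (u\in U_\ell),\qquad [\![u]\!](wa)=[\![\rho_au]\!](w)\ \ (u\in U_r).$$
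The grammar *generates* $[\![s]\!]$. Membership of $w$ is decided in polynomial time by dynamic programming over the substrings of $w$. With its nonterminals as a basis, an unambiguous linear grammar is a parity grammar for the same language. The direct sum of two parity grammars generates the sum of their languages.

**Complete sets.** For a space $W$ of languages, let $W_\ell$ be the subspace of those members whose left derivatives all lie in $W$. Define $W_r$ likewise with right derivatives. Call $W$ *closed* if $W=W_\ell+W_r$. A set $P$ of contexts is *complete* for $L$ if there is a closed space $W$ with
$$L\in W\subseteq\operatorname{span}\{L[\pi]:\pi\in P\}.$$
Every superset of a complete set is complete.

## 3 The *Witness* Procedure

The learner will check identities between languages defined by its own hypothesis, and will need a string on which a false identity fails. This section provides that tool. It makes no use of the teacher.

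Fix a parity grammar of dimension $n$ and a basis of $U_r$. Let $\hat U_r$ have as a basis the symbols $\langle x,B\rangle$, where $x\in\Sigma^*$ and $B$ is a basis vector of $U_r$. Identify $B$ with $\langle\lambda,B\rangle$ and put $\hat U=U_\ell\oplus\hat U_r$. Extend the grammar linearly by
$$[\![\langle x,B\rangle]\!](w)=[\![B]\!](xw),\qquad \partial_a\langle x,B\rangle=\langle xa,B\rangle,\qquad \rho_b\langle x,B\rangle=\partial_x(\rho_bB).$$
Here $\partial_\lambda$ is the identity and $\partial_{xa}=\partial_a\partial_x$. Left moves are now defined on all of $\hat U$, and right moves on $\hat U_r$. The definitions give:

1. $[\![\mu z]\!]=\mu[\![z]\!]$ whenever $\mu z$ is defined.
2. $\partial_a\hat U_r\subseteq\hat U_r$, and $\rho_b\partial_a=\partial_a\rho_b$ on $\hat U_r$.

Call a subspace $Z\subseteq\hat U$ *saturated* if $\rho_b(Z\cap\hat U_r)\subseteq Z$ for every $b$. For a finite nonempty set $X$ of strings, let $\hat U_X$ be spanned by $U_\ell$ and the symbols $\langle x',B\rangle$ in which $x'$ is a suffix of a member of $X$. Induction on $|x|$ gives $\partial_xU\subseteq\hat U_{\{x\}}$. Hence $\hat U_X$ is saturated.

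**Lemma 1:** From a parity grammar of dimension $n$ for $g$, one can compute in polynomial time a parity grammar of dimension at most $n(|x|+1)(|y|+1)$ for $g[(x,y)]$.

**Proof:** The space $\hat U_{\{x\}}$, with left part $U_\ell$ and right part $\hat U_{\{x\}}\cap\hat U_r$, is a parity grammar. By (1), the start vector $\partial_xs$ generates $g[(x,\lambda)]$. Now apply the mirror image of this construction to $y$. $\square$

Let $Z(X)$ be the least saturated subspace containing $\partial_xs$ for all $x\in X$. It lies in $\hat U_X$. Let $Y(X)$ be its projection onto $U_\ell$ along $\hat U_r$.

We compute a spanning *list* for $Z(X)$, starting with the vectors $\partial_xs$. Take a basis of the intersection of the current span with $\hat U_r$. If some basis vector $z$ and letter $b$ give $\rho_bz$ outside the span, append $\rho_bz$ and repeat. The final list has at most $|X|+\dim\hat U_X$ members.

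**Algorithm** *Witness*

**Input:** A parity grammar with start vector $s$.
**Output:** A string of $[\![s]\!]$, or the answer "empty".

```
begin
  1) X = {λ}
  2) while Y(X ∪ {xa}) ≠ Y(X) for some x ∈ X and a ∈ Σ
     do add xa to X
  3) if some list for Z(X ∪ {xa}), with x ∈ X and a ∈ Σ,
        has a member z with [[z]](λ) = 1
     then trace z back to a string, as in Lemma 2
     else answer "empty"
end
```

**Lemma 2:** *Witness* is correct, runs in polynomial time, and returns strings of length $O(n^3)$. Moreover, the span of the residuals of $[\![s]\!]$ contains a finite-dimensional closed space that contains $[\![s]\!]$.

**Proof:** Each pass through step 2 enlarges the subspace $Y(X)$ of $U_\ell$, so there are at most $n$ passes. Every set considered has at most $n+2$ strings, each of length at most $n+1$. Every list therefore has length $O(n^3)$, and the time is polynomial.

Let $X$ be the final set, and put
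$$Z=Z(X),\qquad Z_{x,a}=Z(X\cup\{xa\}),\qquad K=\sum_{x\in X,\,a\in\Sigma}(Z_{x,a}\cap\hat U_r),\qquad Z^*=Z+K.$$
The spaces $Z\subseteq Z_{x,a}$ have the same projection onto $U_\ell$. Thus $Z_{x,a}=Z+(Z_{x,a}\cap\hat U_r)$, and $Z^*$ is the sum of all the $Z_{x,a}$. Also,
$$Z^*\cap\hat U_r=(Z\cap\hat U_r)+K=K.$$
Since each $Z_{x,a}$ is saturated, $\rho_bK\subseteq Z^*$. So $Z^*$ is saturated.

Fix a letter $a$. The subspace $\{z:\partial_az\in Z^*\}$ is saturated by (2), and it contains $\partial_xs$ for every $x\in X$. It therefore contains $Z$. We have shown that $\partial_aZ\subseteq Z^*$ and $\rho_bK\subseteq Z^*$ for all letters.

By (1), the space $W=[\![Z^*]\!]$ is closed, and it contains $[\![s]\!]$. The vectors whose languages lie in the span of the residuals of $[\![s]\!]$ form a saturated subspace containing every $\partial_xs$. Hence $W$ lies in that span, which proves the last assertion.

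Suppose the answer is "empty". Then all of $W$ vanishes on $\lambda$. If all of $W$ vanishes on strings of length $i$, then $W_\ell$ and $W_r$ vanish on strings of length $i+1$, and so does their sum $W$. Thus $[\![s]\!]=0$.

Otherwise, start from the list member $z$ of step 3 and $w=\lambda$, so that $[\![z]\!](w)=1$. If $z$ was appended as $\rho_bz'$, then $[\![z']\!](wb)=1$. As $z'$ is a sum of earlier members, one of these has value 1 on $wb$. Continue with that member and $wb$. After $O(n^3)$ steps we reach some $\partial_{x'}s$ and a string $w$ with $[\![s]\!](x'w)=1$. Return $x'w$. $\square$

By Lemmas 1 and 2, residuals of languages given by parity grammars can be compared in polynomial time: apply *Witness* to their sum.

## 4 *LID* – An Extension of *IID* to Linear Grammars

The learner keeps the examples, a set $P$ of contexts, and a set $V$ of test strings. Let $T$ consist of $P$ and all $\mu\pi$ with $\pi\in P$ and $\mu$ a move. Membership queries keep the *table* of values $L[\pi](v)$ filled for $\pi\in T$ and $v\in V$.

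Write $\mathbb F^P$ and $\mathbb F^T$ for the spaces of formal sums of contexts. Residuals and moves extend to such sums linearly. Let $E(c)\in\mathbb F^V$ be the restriction of $L[c]$ to $V$, and let $R=E(\mathbb F^P)$.

The table is *stable* if $E(c)=0$ implies $E(\mu c)=0$ for all $c\in\mathbb F^P$ and all moves $\mu$. In a stable table each move induces a linear map
$$\bar\mu:R\to\mathbb F^V,\qquad \bar\mu(E(c))=E(\mu c).$$

A string $w$ is *informative* if some $c\in\mathbb F^T$ has $E(c)=0$ and $L[c](w)=1$. Adding an informative string to $V$ raises the rank of the table.

The table may allow a vector to be read from either end. The hypothesis must choose one, and its choice may differ from the target's. Step 5 therefore checks that the equations the hypothesis did not use also hold in it. A failure yields an informative string without any counterexample from the teacher.

**Algorithm** *LID*

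**Input:** Labeled examples, one at a time, and a teacher for membership queries.
**Output:** A parity grammar $M_t$ after the $t$-th example.

```
begin
  1) P = {(λ,λ)}, V = {λ}, t = 0, M_0 = a grammar for the empty language

  2) Receive an example, store it, add its contexts to P, set t = t + 1

  3) while E(c) = 0 and L[μc](v) = 1 for some c ∈ F^P, move μ, v ∈ V
     do add μ·v to V

  4) C = R
     repeat
        C_l = {u ∈ C : every induced left move sends u into C}
        C_r = {u ∈ C : every induced right move sends u into C}
        C   = C_l + C_r
     until C is unchanged
     s = E((λ,λ))
     if s ∉ C
     then H = the prefix tree acceptor of the positive examples; goto 6
     else H = the parity grammar on C with start vector s,
              U_l = C_l, U_r = a complement of C_l in C lying in C_r,
              the induced moves, and ε(u) = u(λ)

  5) Perform checks (A) and (B) below
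     if one fails
     then add to V the informative string given by Lemma 3; goto 3

  6) if H and M_{t-1} generate the same language
     then M_t = M_{t-1} else M_t = H
     goto 2
end
```

The checks concern the languages defined by $H$:

* **(A)** $\rho_b[\![u]\!]=[\![\bar\rho_bu]\!]$ for each $u$ in a basis of $C_r$ and each letter $b$.
* **(B)** $[\![s]\!]$ agrees with every stored example.

Check (A) and the comparison in step 6 use *Witness*.

### 4.1 Example

Let $L=\{a^ib^i:i\ge0\}$, and let the only example be $(ab,+)$. Its contexts give four residuals:
$$A=L,\qquad B=\{a^ib^{i+1}\},\qquad B'=\{a^{i+1}b^i\},\qquad I=\{\lambda\}.$$
We use the same names for their restrictions to $V$. Step 3 produces the following table.

| | $\lambda$ | $a$ | $b$ | $ab$ |
|---|---|---|---|---|
| $A$ | 1 | 0 | 0 | 1 |
| $B$ | 0 | 0 | 1 | 0 |
| $B'$ | 0 | 1 | 0 | 0 |
| $I$ | 1 | 0 | 0 | 0 |

Here $R=\mathbb F^V$, so $C_\ell=C_r=R$. The hypothesis reads only from the left and generates $\{\lambda,ab\}$, which agrees with the example. But check (A) fails, because $\rho_b[\![B]\!]=\{\lambda\}$ while $[\![\bar\rho_bB]\!]=[\![A]\!]=\{\lambda,ab\}$.

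Tracing this failure adds $bb$ to $V$, and $B$ leaves $C_\ell$. Take $U_r$ to be spanned by $B$. Check (A) now fails for $B'$, for instance on $aa$. Once $aa$ is added, all checks pass. The part of the hypothesis reachable from $A$ is $A\to aB\mid\lambda$, $B\to Ab$, which generates $L$.

### 4.2 Correctness Proof

Let $r\ge1$ bound the dimension of $\operatorname{span}\{L[\pi]:\pi\in T\}$. We may always take $r\le|T|\le(2|\Sigma|+1)|P|$. Let $m$ be the length of the longest example so far.

**Lemma 3:** If a check in step 5 fails, an informative string can be found in polynomial time with $O(r(m+r^3))$ membership queries.

**Proof:** Choose contexts in $P$ whose images under $E$ form a basis of $R$. For $u\in R$, let $c_u$ be the unique sum of these contexts with $E(c_u)=u$, and put $L_u=L[c_u]$. The language $L_u$ is linear in $u$, and each of its values costs at most $r$ queries. Considering $\mu c_u+c_{\bar\mu u}$, we see that

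$$\text{if } u,\bar\mu u\in R \text{ and } L_u(\mu\cdot w)\ne L_{\bar\mu u}(w), \text{ then } w \text{ is informative.}\tag{$*$}$$

Call $(u,w)$ a *fault* if $u\in C$ and $[\![u]\!](w)\ne L_u(w)$. We first obtain either an informative string or a fault.

If (A) fails, *Witness* gives $w$ of length $O(r^3)$ with $[\![u]\!](wb)\ne[\![\bar\rho_bu]\!](w)$. Either $(*)$ applies to $w$, or one of $(u,wb)$ and $(\bar\rho_bu,w)$ is a fault.

If (B) fails on an example $w$, then either $(s,w)$ is a fault or $L_s(w)\ne L(w)$. In the latter case the sum $c_s+(\lambda,\lambda)$ shows that $w$ is informative.

Now let $(u,w)$ be a fault. Then $w\ne\lambda$, since $[\![u]\!](\lambda)=u(\lambda)=L_u(\lambda)$. By linearity, the component of $u$ in $U_\ell$ or its component in $U_r$ also forms a fault with $w$. Replace $u$ by that component. Write $w=\mu\cdot w'$, where $\mu$ is a left move if $u\in U_\ell$ and a right move otherwise.

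By the definition of $H$, we have $\bar\mu u\in C$ and $[\![u]\!](w)=[\![\bar\mu u]\!](w')$. So either $(*)$ applies to $w'$, or $(\bar\mu u,w')$ is a fault with a shorter string. The descent reaches an informative string within $|w|$ steps, each using $O(r)$ queries. $\square$

The strings added in step 3 are also informative, since $L[c](\mu\cdot v)=L[\mu c](v)$. The rank of the table is at most $r$, so the processing of each example terminates, whatever $L$ is.

**Theorem 1:** Let $P$ be the learner's set of contexts after $t\ge1$ examples.

**(a)** If $P$ is complete for $L$, then $M_t$ generates $L$ and the hypothesis never changes again.

**(b)** If $P$ is live-complete for some deterministic linear grammar for $L$, then $P$ is complete. In that case $M_t$ can be converted, in polynomial time and without queries, to a deterministic linear grammar for $L$ with at most $|P|+1$ nonterminals. If $P$ is live-complete for the canonical DFA of $L$, the conversion returns that DFA.

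**(c)** If $L$ has an unambiguous linear grammar, there is a finite set of positive examples whose contexts form a complete set. Hence *LID* converges to $L$ on every stream that contains all strings of $L$.

**Proof of (a):** Let $W$ be a closed space as in the definition of completeness. Consider the last pass through steps 3–5 for the $t$-th example. For $g\in W$, write $\tilde g$ for its restriction to $V$. Since $g=L[c]$ for some $c\in\mathbb F^P$, we have $\tilde g\in R$, and $\bar\mu\tilde g$ is the restriction of $\mu g$ to $V$ for every move $\mu$.

Step 4 never discards any $\tilde g$. Indeed, suppose the restriction of $W$ lies in $C$. Then the restriction of $W_\ell$ lies in $C_\ell$, and that of $W_r$ lies in $C_r$. As $W=W_\ell+W_r$, the restriction of $W$ lies in $C_\ell+C_r$. These inclusions therefore hold when the loop ends. In particular $s=\tilde L\in C$, so $H$ is the parity grammar on $C$, and it has passed both checks.

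The identity $\mu[\![u]\!]=[\![\bar\mu u]\!]$ holds for left moves on $C_\ell$ by construction. It holds for right moves on $C_r$ by (A). We prove that $[\![\tilde g]\!](w)=g(w)$ for all $g\in W$, by induction on $|w|$.

*Base case.* Since $\lambda\in V$, we have $[\![\tilde g]\!](\lambda)=\tilde g(\lambda)=g(\lambda)$.

*Induction step.* Let $w\neq\lambda$. By linearity we may assume that $g$ lies in $W_\ell$ or in $W_r$. Write $w=\mu\cdot w'$ with $\mu$ a move of the corresponding side. Then $\mu g\in W$, and
$$[\![\tilde g]\!](w)=[\![\bar\mu\tilde g]\!](w')=[\![\widetilde{\mu g}]\!](w')=(\mu g)(w')=g(w).$$

Taking $g=L$ shows that $H$, and hence $M_t$, generates $L$. The set $P$ remains complete as it grows, so step 6 retains $M_t$ from then on.

**Proof of (b):** Write $L_A$ for the language of a nonterminal $A$ of the deterministic grammar. A production $A\to aB$ gives $\partial_aL_A=L_B$, and a production $A\to Ba$ gives $\rho_aL_A=L_B$. A missing production gives the derivative $0$. A successor of a live nonterminal is either live or has the empty language. So the languages of the live nonterminals span a closed space containing $L$.

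The same identities show, by induction on the derivation, that $L[(x,y)]=L_A$ whenever the start symbol derives $xAy$. Thus $P$ is complete.

For the conversion, let $D=\{L[\pi]:\pi\in P\}\cup\{0\}$. Since $M_t$ generates $L$, Section 3 lets us decide all equalities among the members of $D$ and their derivatives. Repeatedly delete from $D$ any member that has both a left derivative and a right derivative outside $D$. Neither $0$ nor the language of a live nonterminal is ever deleted, so $L$ survives.

Make each survivor $g$ a nonterminal. If all its left derivatives survive, give it the productions $g\to a\,(\partial_ag)$. Otherwise give it the productions $g\to(\rho_ag)\,a$. Add $g\to\lambda$ when $g(\lambda)=1$. By induction on string length, the nonterminal $g$ generates the language $g$. Return the part reachable from $L$.

If $P$ is live-complete for the canonical DFA, every residual $L[(x,\lambda)]$ belongs to $D$. These residuals are closed under left derivatives, so they all survive and become left nonterminals. The part reachable from $L$ is then the canonical DFA.

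**Proof of (c):** The language $L$ has a parity grammar. By Lemma 2, some finite-dimensional closed space containing $L$ lies in the span of the residuals of $L$. It therefore lies in the span of finitely many nonzero residuals $L[(x_i,y_i)]$. Choose $w_i$ with $x_iw_iy_i\in L$. These strings are the required examples. $\square$

The prefixes collected by *IID* are among the contexts collected by *LID*. So whenever the hypothesis of Theorem 1 of [Parekh et al., 1997] holds, part (b) yields the canonical DFA.

The new condition is strictly weaker even for regular targets. The palindromes of length $2n$ over $\{a,b\}$ are generated from $A_n$ by
$$A_i\to aB_i\mid bB_i',\qquad B_i\to A_{i-1}a,\qquad B_i'\to A_{i-1}b\qquad(1\le i\le n),\qquad A_0\to\lambda.$$
The examples $a^{2n}$ and $b^{2n}$ together use every nonterminal, so *LID* is correct once it has seen both. In the canonical DFA, the $2^n$ strings of length $n$ lead to distinct live states, each reached by no other string. The condition of *IID* thus needs $2^n$ examples.

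**Theorem 2:** For every target and every $t$, the hypothesis $M_t$ agrees with the first $t$ examples.

**Proof:** The grammar $H$ that reaches step 6 either accepts exactly the positive examples or has passed check (B). The grammar $M_t$ generates the same language as $H$. $\square$

### 4.3 Complexity Analysis

**Theorem 3:** Over the first $t$ examples, *LID* poses
$$O\big(|\Sigma|\,|P|\,r+r^2m+r^5\big)$$
membership queries. Its time and space are polynomial in $|\Sigma|$, $t$ and $m$.

**Proof:** Each addition to $V$ raises the rank of the table, and enlarging $P$ never lowers it. So at most $r$ strings are added over the whole run. Filling the table costs at most $|T|(r+1)$ queries, and Lemma 3 is invoked at most $r$ times. This gives the query bound.

An example has $O((m+1)^2)$ contexts, so $|P|$, $|T|$ and $r$ are polynomially bounded. Step 3 need only test a basis of the kernel of $E$ on $\mathbb F^P$. The loop in step 4 makes at most $r+1$ passes. The remaining work is polynomial by Lemmas 1–3. $\square$

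For a regular target with $N$ states we may take $r\le N^2$. This is because each residual is a sum of languages of the form "the strings leading from state $p$ to state $q$".

The query bound of *IID* is recovered by restricting *LID* to prefixes and left moves, with $C_r=0$. Then $r\le N$, and check (A) is vacuous. Check (B) cannot fail, because a prefix $x$ of an example takes $s$ to $E((x,\lambda))$. So only $O(|\Sigma||P|N)$ queries are posed, and the proof of Theorem 1 still applies to sets that are live-complete for the canonical DFA.

Finally, "deterministic" cannot be replaced by "unambiguous" in Theorem 1(b), for this learner or any other with polynomially many queries.

**Theorem 4:** For each $n\ge6$ there are a family of unambiguous regular grammars with $O(n)$ nonterminals and a set $S$ of 1024 strings of length $2n$ with the following properties. Every grammar in the family generates $S$, and the prefixes of $S$ are live-complete for it. Any deterministic learner that identifies each of these languages from $S$ and membership queries needs at least $2^{n-4}-3$ queries in the worst case.

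**Proof:** Read a string in $\{0,1\}^n$ as a number, least significant digit first. A *key* is a string $\kappa=01\gamma01$ in which $\gamma\in\{0,1\}^{n-4}$ is not constant. There are $2^{n-4}-2$ keys. Let $L_\kappa=\{0,1\}^{2n}\setminus\{\kappa\kappa\}$.

Write a string of length $2n$ as $xy$ with $|x|=|y|=n$. By the familiar pinwheel tiling of a square around a hole, $L_\kappa$ is the disjoint union of the four sets
$$(x<\kappa,\ y\le\kappa),\qquad(x\ge\kappa,\ y<\kappa),\qquad(x>\kappa,\ y\ge\kappa),\qquad(x\le\kappa,\ y>\kappa).$$
Each comparison is made by a DFA that stores its position and one bit. The bit says whether the comparison holds for the digits read so far. A digit equal to that of $\kappa$ preserves the bit, and a different digit determines it. Joining two such automata in sequence gives a DFA with $O(n)$ states for each of the four sets. Their union, with a fresh start symbol, is an unambiguous regular grammar for $L_\kappa$.

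Let $X=\{\alpha\,d^{\,n-4}\beta:\alpha,\beta\in\{0,1\}^2,\ d\in\{0,1\}\}$ and $S=XX$. No key lies in $X$, so $S\subseteq L_\kappa$. A string of length $n$ ending in $00$ is less than $\kappa$, and one ending in $11$ is greater. Hence every string of length $n-2$ can be completed to satisfy any given comparison.

Each live state of a comparison automaton lies on the run of an accepted member of $X$:

* At positions $i\le2$, it is reached by a suitable choice of $\alpha$.
* At positions $2\le i\le n-2$, the prefixes $0^i$ and $1^i$ produce the two values of the bit.
* At a later position, it lies on an accepting run that has some bit at position $n-2$ and then reads some $\beta$. One of the two strings $d^{\,n-2}\beta$ has the same bit there and continues identically.

The other half of $xy$ can be chosen in $X$ to satisfy its own comparison. So the prefixes of $S$ are live-complete for every grammar in the family.

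Let the teacher answer "yes" exactly for strings of length $2n$. Each query excludes at most one key. After fewer than $2^{n-4}-3$ queries, two keys remain consistent with all answers, and the learner's output is wrong for one of them. $\square$

## 5 Discussion

The table and step 3 come from *ID* [Angluin, 1981] and *IID* [Parekh et al., 1997]. The *IDS* algorithm [Sindhu & Meinke, 2012] repairs the hypothesis construction of *IID* and, like *LID*, uses every example. Its convergence condition is still live-completeness for the DFA. The algorithms of [Rivest & Schapire, 1993] and [Vaandrager et al., 2022] pose fewer membership queries, but rely on counterexamples to wrong hypotheses.

The closest earlier extensions of Angluin's theorem are due to Tajima and his coauthors. They learn simple deterministic languages from membership queries and a representative sample [Tajima, Tomita et al., 2004]. They also treat a subclass of the linear languages, in time that depends on the cost of an equivalence test for that subclass [Tajima, Kotani & Terada, 2004]. The idea of exposing a wrong rule by comparing rival hypotheses is theirs, and check (A) is a linear-algebraic form of it. Theorem 1 gives exact identification with unconditional polynomial bounds for all deterministic linear grammars as defined here, and convergence for all unambiguous linear languages. It does not subsume their result on simple deterministic languages.

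The deterministic linear languages of Section 2 include the even linear languages [Takada, 1988] and those of [de la Higuera & Oncina, 2002], which are learned there from characteristic samples without queries. Yokomori [1996] learns the related deterministic two-tape automata, using equivalence queries and nondeterministic hypotheses.

Several tools are borrowed. Replacing equality of rows by linear dependence is standard for multiplicity automata [Beimel et al., 2000]. Representing nonterminals by contexts goes back at least to [Shirakawa & Yokomori, 1993]. The descent in Lemma 3 is a form of Shapiro's contradiction backtracing, used for grammars in [Ishizaka, 1990]. Tests related to Section 3 appear in [Harju & Karhumäki, 1991] for multitape automata and in [Zakharov, 2021] for deterministic biautomata.

*LID* stores its examples, whereas *IID* discards those it classifies correctly. Discarding them can lose consistency. For the target $\{b\}\cup\{a^i:i\ge2,\ i\ne9\}$ and the stream $(b,+),(a^9,-),(aa,+)$, *IID* ends with a DFA for $b+aaa^*$, which accepts $a^9$.

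Our improvement concerns the condition on the sample and the class of targets. It does not reduce the number of queries when the sample is already live-complete for a DFA. Outside that case, the deterministic grammar of Theorem 1(b) need not be a smallest one. We also give no polynomial bound on the sample in Theorem 1(c). It remains to find which unambiguous linear grammars, beyond the deterministic ones, have small complete sets.
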